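# How Long Is a Pathsearch Epoch? A Birthday Law for Adaptive Asynchronous Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized learning algorithm DSGD-AAU avoids stragglers by ending an iteration as soon as two finished workers add a new link to a spanning forest. An epoch ends when the forest connects the network. The number of iterations in an epoch is known, but its wall-clock length has not been determined. We show that this length is governed by the birthday paradox. With $N$ workers and exponential computation times of mean one, a synchronous round takes about $\ln N$ time. An epoch takes asymptotically $\sqrt{\pi N}$ on a ring, and $\gamma\sqrt{N/d}+\ln N$ on well-connected $d$-regular graphs with $d\to\infty$. Here $\gamma\approx1.8303$ has a closed form involving Catalan's constant. We also determine the mean epoch length on every graph, for all worker speeds, up to a logarithmic factor. The slowdown persists under every continuous distribution of computation times. Finally, a change to the release rule gives epochs of mean length $O(\ln N)$ on every connected graph.

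## 1 Introduction

Decentralized stochastic gradient descent (SGD) replaces the parameter server by averaging between neighboring workers [2]. Its synchronous form waits for the slowest worker in every round. Asynchronous forms avoid this wait, but may leave parts of the network out of contact for a long time. Analyses of time-varying networks therefore often assume that the links used within a bounded number of iterations connect all workers [3].

Xiong, Yan, Wang and Li [1] proposed to enforce this condition. Their algorithm DSGD-AAU uses a procedure called Pathsearch. Finished workers wait until two of them can add a link to a growing forest, and then all finished workers move on. Each *epoch* of $N-1$ iterations builds a spanning tree, and no iteration waits longer than is needed to find one link.

For exponential computation times of mean one, this iteration count only places the mean epoch length between about $\ln N$ and $N\ln N$. We know of no sharper estimate. We therefore ask: *How much wall-clock time do the fastest workers need to connect the network?*

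A link needs two *adjacent* workers to be finished at once. On a ring, about $\sqrt N$ workers must finish before this happens, and Pathsearch releases all of them to gain one link. We develop this observation into the following contributions.

- We find the mean epoch length, with its leading constant, on networks without bottlenecks. These include all connected graphs of bounded degree and all connected vertex-transitive graphs. For maximum degree $\Delta$, its order is $\sqrt{N/\Delta}+\ln N$. A worker takes this many gradient steps per epoch, but communicates after only $O(\ln N)$ of them.

- For every connected graph and all exponential speeds, we characterize the mean epoch length up to a logarithmic factor by a cut parameter. For any common continuous distribution of computation times, we prove a lower bound of order $\sqrt{N/\Delta}$ median computation times.

- We give a local release rule whose epochs have mean length $O(\ln N)$ on every connected graph. For equal speeds, this is optimal up to a constant factor.

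## 2 Background

**Notation.** Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected simple graph on $N\ge2$ workers, with maximum degree $\Delta$. Let $h(n)=\sum_{i=1}^n1/i$. For $H\subseteq\mathcal E$ and $S\subseteq\mathcal N$, let $H-S$ be the set of edges of $H$ with no endpoint in $S$. We write $a\sim b$ if $a/b\to1$ as $N\to\infty$.

Each worker holds a local model and alternates between two states. It is *computing* until it finishes a stochastic gradient step. It is then *waiting* until the scheduler releases it. On release, it averages with its waiting neighbors, if there are any, and starts another computation.

We neglect communication time, since computation is the bottleneck in [1]. All workers start an epoch with a fresh computation, as specified in [1, Appendix A]. Our results concern the schedule, so they hold for all loss functions, step sizes and averaging weights.

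## 3 The Pathsearch Epoch

Let $\mathcal P$ be the set of links recorded so far. Call an edge *useful* if it joins different components of $(\mathcal N,\mathcal P)$.

> **Algorithm 1: One epoch of Pathsearch [1]**
>
> Start with $\mathcal P=\emptyset$. While $(\mathcal N,\mathcal P)$ is disconnected:
> 1. Wait until both endpoints of some useful edge are waiting.
> 2. Add one such edge to $\mathcal P$.
> 3. Let all waiting workers average with their waiting neighbors, and release them.

Step 2 may use any rule that does not look at future completion times. Appendix A compares this formulation with the pseudocode of [1].

We index iterations by the current number of components, $k=N,\dots,2$. Let $H_k$ be the set of useful edges in iteration $k$, and let $\tau_k$ be its duration. The epoch length is
$$T=\sum_{k=2}^N\tau_k .$$
Every worker must finish at least once, so an epoch is never shorter than a synchronous round. Section 4 determines how much longer it is, and Section 5 shows how to remove the polynomial excess.

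## 4 Wall-Clock Analysis

### 4.1 Assumptions

**Assumption 1 (Exponential Computation Times).** All computation times are independent. Those of worker $v$ are exponential with rate, or *speed*, $\lambda_v>0$.

**Assumption 2 (No Bottleneck).** For a constant $\alpha\in(0,1]$ independent of $N$, all speeds lie in $[\alpha,1]$ and every edge cut of $\mathcal G$ has at least $\alpha\Delta$ edges.

Assumption 1 is a common straggler model [4]. The cut condition holds for connected graphs of bounded degree. It also holds for connected vertex-transitive graphs, whose edge connectivity equals their degree [5]. Section 4.3 treats what happens without these assumptions.

Write $w_{uv}=\lambda_u\lambda_v$, $w(H)=\sum_{e\in H}w_e$ and $\lambda(S)=\sum_{v\in S}\lambda_v$.

### 4.2 The Epoch Length of DSGD-AAU

Keep each edge $e$ of $\mathcal G$ independently with probability $1-\exp(-tw_e)$. We call this *percolation at time $t$*. Let $\kappa(t)$ be its expected number of components, and define
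$$J=\frac{\sqrt\pi}{2}\int_0^\infty\sqrt{-\kappa'(t)}\,dt .$$

**Theorem 1.** *Under Assumptions 1 and 2, as $N\to\infty$,*
$$\mathbb E T=(1+o(1))J+O(\ln N),\qquad J=\Theta\big(\sqrt{N/\Delta}\big).$$
*If all speeds equal one, then $\mathbb ET\sim J+\ln N$.*

**Remark 1.** For unit speeds, the epoch has two parts. The term $J$ is the cost of repeatedly waiting for a coincidence between neighbors. The term $\ln N$ is the cost of one full synchronous round, paid for the last isolated workers. The first term dominates whenever $\Delta=o(N/\ln^2N)$.

The main difficulty is that the duration of an iteration depends on the random forest built so far. Candidate edges also share workers, so the next edge is not chosen exactly in proportion to its weight. We show that the choice is nearly proportional in most iterations. We then place the forest between two percolation processes, and use convexity to recover the weight of the useful edges from the number of components.

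**Corollary 1.** *Suppose Assumptions 1 and 2 hold with unit speeds.*

*(a) On rings and on trees of bounded degree, $\mathbb ET\sim\sqrt{\pi N}$.*

*(b) If all degrees are $(1+o(1))d$ and $d\to\infty$, then*
$$\mathbb ET\sim\gamma\sqrt{\frac Nd}+\ln N,\qquad 
\gamma=\sqrt{\frac\pi8}\Big(2\,\mathrm{Cat}+\frac\pi2\ln2\Big)\approx1.8303,$$
*where $\mathrm{Cat}=\sum_{j\ge0}(-1)^j/(2j+1)^2$ is Catalan's constant.*

The constant in (b) does not depend on the diameter or spectral gap of the graph. The next result describes what the workers do during these long epochs.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold with unit speeds. For every worker $v$:*

*(a) its expected number of gradient steps in an epoch is $(1-o(1))\mathbb ET$;*

*(b) the expected number of these steps followed by an exchange with any neighbor is $O(\ln N)$;*

*(c) for a constant $c=c(\alpha)>0$ and all large $N$, with probability at least $1/2$ it has exchanged no parameters by time $c\sqrt{N/\Delta}$.*

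**Remark 2.** On sparse networks, DSGD-AAU thus behaves like local SGD with polynomially many local steps. On a bounded-degree expander, synchronous gossip reduces disagreement by any fixed factor in $O(\ln N)$ expected time. Under DSGD-AAU, a worker is likely to be unaffected by anyone else's data until time of order $\sqrt N$.

### 4.3 General Graphs and General Computation Times

For a nonempty edge set $H$, define its *birthday rate*
$$b(H)=\min_{S\subseteq\mathcal N}\Big\{\lambda(S)+\sqrt{w(H-S)}\Big\}.$$
Let $b_k$ be the minimum of $b(H)$, where $H$ is the set of edges between parts of a partition of $\mathcal N$ into $k$ nonempty parts. Put $\Gamma=\max_{2\le k\le N}(k-1)/b_k$.

**Theorem 2.** *Under Assumption 1 alone,*
$$\frac\Gamma2\;\le\;\mathbb ET\;\le\;14\sum_{k=2}^N\frac1{b_k}\;\le\;14\,\Gamma\,h(N-1).$$

**Remark 3.** The two terms of $b(H)$ describe two obstacles: many links may depend on a few workers, or they may require coincidences between many workers. With unit speeds, $\Gamma$ has order $N$ on a star, $\sqrt N$ on a ring, and $1$ on a complete graph. The last example shows that the logarithm is needed.

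The slowdown does not depend on the exponential distribution.

**Theorem 3.** *Let $\mathcal G$ be any connected graph.*

*(a) Give $N$ machines arbitrary fixed sequences of positive computation times, and place them on the vertices uniformly at random. Process simultaneous completions one at a time, in order of machine index. With probability at least $1-3^{-(N-1)}$, the epoch uses more than $(N-1)^{3/2}/(4\sqrt\Delta)$ gradient computations.*

*(b) Let the computation times be i.i.d. from any atomless distribution on $(0,\infty)$ with median $x_0$. With probability at least $1-3^{-(N-1)}-e^{-N/2}$,*
$$T\ge x_0\Big\lfloor\tfrac1{20}\sqrt{N/\Delta}\Big\rfloor .$$

**Remark 4.** Suppose computation times are uniform on $[1,1+\varepsilon]$, for any $\varepsilon>0$. A synchronous round takes at most $1+\varepsilon$. A Pathsearch epoch on a ring still takes $\Omega(\sqrt N)$.

## 5 A Realization with Logarithmic Epochs

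**Intuition.** A waiting worker is already half of a future link. Step 3 of Algorithm 1 discards this progress whenever a link is found elsewhere. We instead keep the worker waiting until it is used or is no longer needed.

**Realization.** The following rule uses the same shared forest as Pathsearch.

> **Algorithm 2: Pathsearch with local release**
>
> Whenever a worker $v$ finishes, let $U$ be its set of waiting neighbors in other components.
> 1. If $U\neq\emptyset$, let $v$ exchange parameters with $U$. Record one edge from $v$ to $U$ for each component that meets $U$. Release $v$ and $U$.
> 2. Otherwise, let $v$ wait.
> 3. Release every waiting worker that has no useful edge.

The epoch again ends with a spanning tree, after at most $N-1$ exchanges.

**Example.** On the path $1,2,3,4$, suppose the first four completions come from workers $1,4,3,2$. Both algorithms record $(3,4)$. Algorithm 1 then releases worker 1, so worker 2 finds no partner. Algorithm 2 keeps worker 1 waiting and records $(1,2)$.

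**Theorem 4.** *Let $\mathcal G$ be any connected graph. Under Assumption 1, with $\lambda_{\min}=\min_v\lambda_v$, Algorithm 2 satisfies*
$$\mathbb ET\le\frac{10\ln N+13}{\lambda_{\min}} .$$
*The expected total waiting time of worker $v$ is at most $h(\deg v)/\lambda_{\min}$. If instead all computation times are at most $D$, then $T\le2D\lceil\log_2N\rceil$.*

**Remark 5.** With equal speeds $\lambda$, every rule in which each worker must finish once needs expected time at least $h(N)/\lambda$. Algorithm 2 is therefore optimal up to a constant on every graph. On graphs of bounded degree, each worker waits only $O(1/\lambda)$ per epoch.

## 6 Numerical Illustration

The table evaluates the leading terms for unit speeds. These are values of the formulas, not simulations, and Theorem 1 does not bound their error at a given $N$.

| $N$ | Synchronous round, $h(N)$ | Ring, $\sqrt{\pi N}$ | Hypercube, $\gamma\sqrt{N/\log_2N}$ |
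|---|---|---|---|
| 256 | 6.1 | 28.4 | 10.4 |
| 4,096 | 8.9 | 113.4 | 33.8 |
| 65,536 | 11.7 | 453.7 | 117.1 |

## 7 Related Work

The closest work is [1], which analyzes DSGD-AAU in iterations and measures wall-clock time experimentally. Its predecessor [6] ends each iteration at the first new link of a fixed spanning path, and compares one iteration with a synchronous round. For unit exponential times, that schedule is Algorithm 1 on a path, so Corollary 1(a) also gives its epoch length.

***Wall-clock analyses.*** Dutta et al. [4] use order statistics to analyze parameter servers that wait for the fastest workers. Begunov and Tyurin [7] give conditions under which synchronous methods are nearly optimal in time. In Pathsearch, a finished worker ends an iteration only together with a suitable finished neighbor. Order statistics alone therefore do not determine the duration.

***Birthday problems on graphs.*** Bhattacharya, Mukherjee and Mukherjee [8] classify the limit laws of the number of edges in a sparse random vertex subset. They separate the contributions of high-degree and low-degree vertices, as $b(H)$ does. For equal speeds, the Poisson limit behind our Lemma 3 is their Example 2. Our problem concerns $N-1$ successive experiments, each of which changes the graph for the next.

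***Random minimum spanning trees.*** Frieze [9] proved the $\zeta(3)$ limit for the weight of the random minimum spanning tree. Beveridge, Frieze and McDiarmid [10] extended it to regular graphs of large degree under a connectivity condition. We borrow from this literature the use of percolation component counts and branching processes. The tree weight is a linear functional of $\kappa$, whereas $J$ is a nonlinear functional of its derivative. The proof of Theorem 4 uses Borůvka's classical argument of halving the number of components.

## 8 Conclusion

We determined the mean wall-clock length of a Pathsearch epoch. Releasing all finished workers for each new link costs time of order $\sqrt{N/\Delta}$ or more, even when computation times are nearly constant. Local release removes this cost. We have not determined whether the leading constants of Corollary 1 extend to non-exponential times of mean one.

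## A Additional Discussion of Pathsearch

The global release in Algorithm 1 is explicit in [1, Section 5 and Algorithms 2–3]: a new edge anywhere ends the iteration for every finished worker.

The acceptance test needs interpretation. The pseudocode of [1] accepts an edge only if one endpoint has not yet been used. That test can never join two nontrivial components, so an epoch need not end. The worked example in [1] does join the components $\{1,4\}$ and $\{2,3\}$. We follow the example and accept edges between different components. The example also records a second edge between the same two components, which has no effect on the schedule.

Theorem 3 and its proof also apply to the literal test, with an unfinished epoch counted as infinite.

## B Proofs of Main Results

Lemmas 1–3 and the standard tools we use are in Section B.7. Under Assumption 1, memorylessness gives the following description. Conditionally on the past at the start of an iteration, the remaining computation times $X_v$ are independent exponentials of rates $\lambda_v$. The duration is $\tau_k=\tau(H_k)$, where
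$$\tau(H)=\min_{uv\in H}\max(X_u,X_v).$$
We write $\mathbb E_k$ for this conditional expectation and put $W_k=w(H_k)$. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line.

### B.1 Proof of Theorem 1

It suffices to prove the asymptotics along a further subsequence of any given subsequence, so we pass to subsequences freely.

**Step 1: bounds for one iteration.** A partition into $k\ge2$ parts has a set $H$ of at least $\alpha\Delta k/2$ crossing edges. Hence
$$W_k\ge c\Delta k. \tag{1}$$
If $|S|\ge\alpha k/4$, then $\lambda(S)\ge ck$. Otherwise $H-S$ has at least $\alpha\Delta k/4$ edges. Thus $b_k\ge c\min(k,\sqrt{\Delta k})$, and Lemma 1 gives
$$\mathbb E_k\tau_k\le C\Big(\frac1k+\frac1{\sqrt{\Delta k}}\Big),\qquad 
\mathbb E_k\tau_k^2\le C\Big(\frac1{k^2}+\frac1{\Delta k}\Big). \tag{2}$$
Set $k_0=\lceil\sqrt{N\Delta}\rceil$, $T'=\sum_{k>k_0}\tau_k$ and $T''=T-T'$. By (2),
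$$\mathbb ET'\le C\sqrt{N/\Delta},\qquad \mathbb ET''\le C\big(\ln N+(N/\Delta)^{1/4}\big). \tag{3}$$

**Step 2: the percolation integral.** Let edges arrive independently at rates $w_e$. Then $-\kappa'(t)$ is the expected weight of the edges joining different components at time $t$. This weight is nonincreasing and at most $N\Delta/2$. Therefore $f_N(s)=\kappa(s/\Delta)/N$ is convex, $0\le-f_N'\le1/2$, and
$$J=\frac{\sqrt\pi}2\sqrt{\frac N\Delta}\int_0^\infty\sqrt{-f_N'(s)}\,ds. \tag{4}$$
The cut bound behind (1) gives $-\kappa'\ge c\Delta(\kappa-1)$, so $f_N(s)-1/N\le e^{-cs}$. By Cauchy–Schwarz,
$$\int_j^{j+1}\sqrt{-f_N'}\le e^{-cj/2}\qquad(j=0,1,\dots). \tag{5}$$
Also $\int\sqrt{-f_N'}\ge\int(-f_N')=1-1/N$. This proves $J=\Theta(\sqrt{N/\Delta})$.

Along a subsequence, $f_N$ converges pointwise to a convex function $f$. Convexity implies $f_N'\to f'$ almost everywhere. Bounded convergence and (5) give
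$$\int_0^\infty\sqrt{-f_N'}\;\to\;\int_0^\infty\sqrt{-f'}. \tag{6}$$

**Step 3: comparison with percolation.** We claim that
$$\mathbb ET'=(1+o(1))J+O(1). \tag{7}$$
If $\Delta/N$ is bounded away from zero, both $\mathbb ET'$ and $J$ are $O(1)$. So assume $\Delta/N\to0$.

For $k>k_0$, (1) gives $\Delta^2/W_k\le C\sqrt{\Delta/N}$. Lemma 3 therefore applies to all these iterations with a common error $\eta\to0$. In particular,
$$\mathbb ET'=(1+o(1))\frac{\sqrt\pi}2\,\mathbb E\sum_{k>k_0}W_k^{-1/2}. \tag{8}$$

Define an auxiliary continuous-time chain on sequences of recorded edges. With $k>k_0$ components, it appends a useful edge $e$ at rate $W_k\pi_e$. Here $\pi_e$ is the probability that Pathsearch records $e$ next, given the same previous edges. With $k\le k_0$ components, it uses rate $w_e$.

Its first $N-k_0$ edges have the same law as those of Pathsearch. Its total rate is always the weight of the useful edges. By Lemma 3, each useful edge has rate in $[(1-\eta)w_e,(1+\eta)w_e]$.

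Let $K(t)$ and $W(t)$ be the chain's number of components and weight of useful edges. Each holding time has mean $1/W$, so (1) gives
$$\mathbb E\int_0^\infty\sqrt{W(t)}\,dt=\mathbb E\sum_{k>k_0}W_k^{-1/2}+O\big((N/\Delta)^{1/4}\big). \tag{9}$$

Construct the chain by giving each edge an independent unit-intensity Poisson process of points $(t,y)\in[0,\infty)^2$. A point adds its edge if the edge is useful and $y$ is at most its current rate. Let $K_\pm(t)$ count the components formed by the edges $e$ having a point in $[0,t]\times[0,(1\pm\eta)w_e]$.

Every recorded edge belongs to the larger of these two graphs. The endpoints of every edge of the smaller graph are connected in the chain. Hence
$$K_+(t)\le K(t)\le K_-(t).$$
Fix $s$. The mean of $K_\pm(s/\Delta)/N$ is $f_N((1\pm\eta)s)$, which tends to $f(s)$. Changing one edge changes a component count by at most one, so the Efron–Stein inequality gives $\operatorname{Var}K_\pm(s/\Delta)\le(1+\eta)sN/2$. Thus $K(s/\Delta)/N\to f(s)$ in probability.

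Put $g_N(s)=W(s/\Delta)/(N\Delta)\in[0,1/2]$. The compensated counting process $N-K(t)-\int_0^tW$ is a martingale. Its variance is the expected number of jumps, which is at most $N$. Consequently
$$\int_0^sg_N\to1-f(s)\quad\text{in probability}.$$
Since $g_N$ is nonincreasing, $g_N(s)$ lies between its averages over $[s,s+\varepsilon]$ and $[s-\varepsilon,s]$. Letting $N\to\infty$ and then $\varepsilon\to0$ shows that $g_N(s)\to-f'(s)$ in probability at every $s>0$ where $f$ is differentiable.

By (1), $\frac d{dt}\mathbb EK\le-c\Delta(\mathbb EK-1)$. So the tail bound (5) also holds for $\mathbb E\sqrt{g_N}$. It follows that
$$\sqrt{\frac\Delta N}\;\mathbb E\int_0^\infty\sqrt{W(t)}\,dt=\int_0^\infty\mathbb E\sqrt{g_N}\;\to\;\int_0^\infty\sqrt{-f'}.$$
Together with (4), (6), (8) and (9), this proves (7). Adding (3) proves the first assertion of the theorem.

**Step 4: the logarithmic term.** Let all speeds equal one. If $\Delta<N/\ln^3N$, then $\ln N=o(J)$ and we are done. Otherwise, by (7), it suffices to show $\mathbb ET''\sim\ln N$.

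*Upper bound.* Every degree is at least $d_0=\alpha\Delta$. At most $q=\lceil2N/d_0\rceil=O(\ln^3N)$ components have more than $d_0/2$ vertices.

Suppose $2q\le k\le d_0/4$. Choose a set $A$ of $k-q$ vertices from distinct components of size at most $d_0/2$. Each has at least $d_0/4$ useful edges to vertices outside $A$. The iteration has ended once the first vertex of $A$ and one of these neighbors of it have both finished. Times outside $A$ are independent of those in $A$, so
$$\mathbb E_k\tau_k\le\frac1{k-q}+\frac4{d_0}.$$
These iterations contribute at most $\ln N+O(1)$. By (2), the iterations with $k<2q$ or $d_0/4<k\le k_0$ contribute $O(\ln\ln N+(N/\Delta)^{1/4})=o(\ln N)$.

*Lower bound.* Let $s_k$ be the number of singleton components at the start of iteration $k$. For $k>k_0\ge\Delta$, Lemma 2 and (2) show that a given singleton is an endpoint of the recorded edge with probability at most $\Delta\mathbb E_k\tau_k^2\le C/k$.

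An iteration removes $j\le2$ singletons, and $h(s)-h(s-j)\le2j/s$ for $s\ge\max(1,j)$. Therefore $\mathbb E_k[h(s_k)-h(s_{k-1})]\le C/k$. Every singleton left at the start of iteration $k_0$ must finish again, and the maximum of $s$ unit exponentials has mean $h(s)$. Hence
$$\mathbb ET''\ge\mathbb Eh(s_{k_0})\ge h(N)-C\ln(N/k_0)=\ln N-O(\ln\ln N).\qquad\blacksquare$$

### B.2 Proof of Corollary 1

(a) On a tree, $\kappa(t)=1+(N-1)e^{-t}$, so $J=\sqrt{\pi(N-1)}$. On a ring, $f_N(s)\to e^{-s/2}$, so (4) and (6) give $J\sim\sqrt{\pi N}$.

(b) Let $C_v$ be the percolation component of $v$ at time $s/\Delta$. Then $f_N(s)=N^{-1}\sum_v\mathbb E[1/|C_v|]$. Explore $C_v$ up to any fixed number of vertices. Each explored vertex has $(1+o(1))\Delta$ undiscovered neighbors, each attached with probability $(1+o(1))s/\Delta$.

It follows that $f_N(s)\to f(s)=\mathbb E[1/Y_s]$, where $Y_s$ is the total size of a Poisson$(s)$ branching process and $1/\infty=0$. This limit does not depend on the graphs, so we may compute its derivative on complete graphs.

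There, $-f_N'(s)$ is half the probability that two given vertices lie in different components. The giant component theorem gives
$$-f'(s)=\tfrac12\big(1-\theta(s)^2\big)$$
almost everywhere, where $\theta(s)$ is the largest root of $\theta=1-e^{-s\theta}$.

For $0<\phi<\pi/2$, the set of $s\ge0$ with $\sqrt{1-\theta(s)^2}>\sin\phi$ is an interval of length $-\ln(1-\cos\phi)/\cos\phi$. Integrating over the level $\sin\phi$ gives
$$\int_0^\infty\sqrt{1-\theta(s)^2}\,ds=-\int_0^{\pi/2}\ln(1-\cos\phi)\,d\phi=\frac\pi2\ln2+2\,\mathrm{Cat}.$$
The last step integrates the Fourier series $-\ln(1-\cos\phi)=\ln2+2\sum_{n\ge1}\cos(n\phi)/n$, which converges in $L^2$. Now apply (4), (6) and Theorem 1. $\blacksquare$

### B.3 Proof of Corollary 2

(a) Worker $v$ completes steps at rate one while computing. Its expected number of steps is therefore $\mathbb ET$ minus its expected waiting time. By Lemma 2 and (2), the latter is at most $\frac12\sum_k\mathbb E\tau_k^2=O(1+\ln N/\Delta)=o(\mathbb ET)$.

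(b) By Lemma 2 and (2), the probability that $v$ exchanges parameters in iteration $k$ is at most $\min(\mathbb E_k\tau_k,\Delta\mathbb E_k\tau_k^2)\le C/k$. Sum over $k$.

(c) For a small constant $\varepsilon>0$, the bound in (b) shows that $v$ exchanges parameters in the first $\lfloor\varepsilon N\rfloor$ iterations with probability at most $1/4$. By a union bound over edges, each iteration lasts longer than $(N\Delta)^{-1/2}$ with conditional probability at least $1/2$. The number that do so dominates a binomial variable. These iterations therefore last longer than $(\varepsilon/4)\sqrt{N/\Delta}$ in total, with probability tending to one. $\blacksquare$

### B.4 Proof of Theorem 2

The upper bounds follow from Lemma 1 and $b(H_k)\ge b_k\ge(k-1)/\Gamma$.

For the lower bound, fix a partition into $k$ parts attaining $b_k$, with crossing edges $H$. Let $S$ attain $b(H)$, and put $F=H-S$. Consider any iteration, conditionally on its past, and let $\tau$ be its duration.

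By Lemma 2, the recorded edge meets $S$ with probability at most $\lambda(S)\mathbb E\tau$. For any $s>0$, it lies in $F$ with probability at most
$$\mathbb P(\tau>s)+w(F)\,\mathbb E[\min(\tau,s)^2]\le\Big(\frac1s+w(F)s\Big)\mathbb E\tau.$$
The infimum over $s$ is $2\sqrt{w(F)}\,\mathbb E\tau$. Thus the recorded edge lies in $H$ with probability at most $2b_k\mathbb E\tau$.

The final tree contains at least $k-1$ edges of $H$. Summing over iterations gives $k-1\le2b_k\mathbb ET$. $\blacksquare$

### B.5 Proof of Theorem 3

(a) Put $n=N-1$ and $m=n^{3/2}/(4\sqrt\Delta)$. Number the completions in time order, and let $M$ be their number in the epoch. In each iteration, mark the two completions belonging to the endpoints of the recorded edge. The later one ends the iteration. The marks therefore form a sequence
$$a_1<z_1<a_2<z_2<\dots<a_n<z_n=M.$$
If $M\le m$, there are at most $\binom{\lfloor m\rfloor}{2n}$ possible sequences.

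Fix one such sequence. Simulate the machines without any graph, releasing all waiting machines immediately after completions $z_1,\dots,z_n$. Discard the sequence if this simulation gets stuck. Otherwise it determines which machines make completions $a_j$ and $z_j$, and so gives $n$ pairs of machines. These pairs do not depend on the placement.

If the true run has these marks, it agrees with the simulation. The pairs then form a spanning tree whose edges are all placed on edges of $\mathcal G$. A fixed spanning tree has at most $N\Delta^n$ such placements: place a root, and then place each child next to its parent. Hence
$$\mathbb P(M\le m)\le\binom{\lfloor m\rfloor}{2n}\frac{N\Delta^n}{N!}
\le\Big(\frac{em}{2n}\Big)^{2n}\Big(\frac{e\Delta}n\Big)^n=\Big(\frac{e^3}{64}\Big)^n<3^{-n}.$$

(b) With i.i.d. times, a random placement does not change the law of the process, and ties have probability zero. So (a) applies after conditioning on the times.

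Let $r=\lfloor\sqrt{N/\Delta}/20\rfloor$. We may assume $r\ge1$, so that $N\ge400$ and $4Nr\le m$. If $T<rx_0$, each machine has completed fewer than $r$ computations longer than $x_0$. Then $M$ is at most the sum, over machines, of the index of their $r$-th such computation.

This is a sum of $Nr$ independent geometric variables with parameter $1/2$. By Hoeffding's inequality, it exceeds $4Nr$ with probability
$$\mathbb P\big(\mathrm{Bin}(4Nr,1/2)<Nr\big)\le e^{-Nr/2}.$$
Combining this with (a) proves (b). $\blacksquare$

### B.6 Proof of Theorem 4

Between completions, no useful edge has two waiting endpoints. Give each worker an independent Poisson clock of rate $\lambda_v$, and let it finish whenever its clock rings while it is computing. Put $\ell=1/\lambda_{\min}$.

Consider a component $A$ at time $t$ and a useful edge $uv$ with $u\in A$. Suppose that $u$ rings in $(t,t+\ell]$ and $v$ rings in $(t+\ell,t+2\ell]$. This has conditional probability at least $(1-1/e)^2>0.39$.

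Then $A$ takes part in a merge by time $t+2\ell$. Indeed, otherwise $uv$ stays useful, and $u$ waits from its ring onward. Worker $v$ is then computing when it rings, and its completion merges $A$, a contradiction.

If $j$ components take part in merges, the number of components falls by at least $j/2$. The expected number of components minus one thus shrinks by a factor of at most $0.81$ in each interval of length $2\ell$. Therefore
$$\mathbb ET\le2\ell\sum_{i\ge0}\min(1,N\cdot0.81^i)\le\ell(10\ln N+13).$$
If computation times are at most $D$, the same argument shows that every component merges in every interval of length $2D$. This gives the deterministic bound.

Finally, suppose $v$ waits with $j$ useful edges. All $j$ corresponding neighbors are computing, and the first completion among them reduces $j$. Since $j$ never increases, the expected waiting time at this value is at most $\ell/j$. Sum over $j\le\deg v$. $\blacksquare$

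### B.7 Auxiliary Lemmas

We use the following standard results [11, 12].

- *Harris' inequality.* Under a product measure, an increasing event and a decreasing event are nonpositively correlated.
- *Janson's inequality.* Select vertices independently, and let $A_e$ be the event that both endpoints of $e$ are selected. The probability that no $A_e$ occurs lies between $\prod_e(1-\mathbb PA_e)$ and $\exp(-\sum_e\mathbb PA_e+Q)$. Here $Q$ is the sum of $\mathbb P(A_e\cap A_{e'})$ over unordered pairs of adjacent edges.
- *The Efron–Stein inequality.* If changing any one of a family of independent Bernoulli$(p_e)$ variables changes $Z$ by at most one, then $\operatorname{Var}Z\le\sum_ep_e$.
- *The giant component theorem.* In $G(N,p)$ with $Np\to s$, the two largest component sizes, divided by $N$, tend in probability to $\theta(s)$ and $0$.

Below, $H$ is a nonempty edge set, the $X_v$ are independent exponentials of rates $\lambda_v$, and $\tau=\tau(H)$.

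**Lemma 1.** *With $b=b(H)$, we have $\mathbb P(\tau>7j/b)\le2^{-j}$ for all integers $j\ge0$. Hence $\mathbb E\tau\le14/b$ and $\mathbb E\tau^2\le294/b^2$.*

*Proof.* Realize $X_v$ as the first ring of a Poisson clock. Put $t=7/b$ and $a_v=\lambda_vt$, and let $R_v$ count the rings in $[0,t]$. Choose numbers $x_e\ge0$, $e\in H$, maximizing $\mu=\sum_ex_e$ subject to
$$x_{uv}\le a_ua_v,\qquad\sum_{e\ni v}x_e\le a_v.$$
Let $S$ be the set of vertices whose constraint is tight. By maximality, the constraint of every edge of $H-S$ is tight. Using $z^2\ge z/2-1/16$, we get
$$\mu\ge\tfrac12t\lambda(S)+t^2w(H-S)\ge\tfrac12tb-\tfrac1{16}>3.$$

Let $Z=\sum_{uv\in H}x_{uv}R_uR_v/(a_ua_v)$, which has mean $\mu$. Expanding in the independent centered variables $R_v/a_v-1$ gives
$$\operatorname{Var}Z=\sum_{uv\in H}\frac{x_{uv}^2}{a_ua_v}+\sum_v\frac{(\sum_{e\ni v}x_e)^2}{a_v}\le3\mu.$$
Thus $\mathbb P(Z>0)\ge\mu^2/(\mu^2+3\mu)\ge1/2$. So in each of $j$ consecutive intervals of length $t$, independently, both endpoints of some edge ring with probability at least $1/2$. The moment bounds follow by comparison with a geometric variable. $\blacksquare$

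**Lemma 2.** *For distinct workers $u,v$ and $0<s\le\infty$,*
$$\mathbb P(X_v\le\tau)\le\lambda_v\mathbb E\tau,\qquad 
\mathbb E(\tau-X_v)_+\le\tfrac12\lambda_v\mathbb E\tau^2,$$
$$\mathbb P\big(\max(X_u,X_v)\le\min(\tau,s)\big)\le\lambda_u\lambda_v\,\mathbb E[\min(\tau,s)^2].$$

*Proof.* Whether $\tau\ge t$ depends only on which workers finish strictly before $t$. Conditioning on $X_v=t$ therefore gives
$$\mathbb P(X_v\le\tau)=\lambda_v\int_0^\infty\mathbb P(X_v\ge t,\tau\ge t)\,dt\le\lambda_v\mathbb E\tau.$$
By Harris' inequality, $\mathbb P(X_u<t\le\tau)\le\lambda_ut\,\mathbb P(\tau\ge t)$ for every worker $u$. Integrating over $t$ proves the second bound.

The same conditioning gives
$$\mathbb P\big(X_u<X_v\le\min(\tau,s)\big)\le\lambda_v\int_0^s\mathbb P(X_u<t\le\tau)\,dt\le\tfrac12\lambda_u\lambda_v\mathbb E[\min(\tau,s)^2].$$
Adding the bound with $u$ and $v$ interchanged completes the proof. $\blacksquare$

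**Lemma 3.** *For every $\eta>0$ there is $\delta>0$ with the following property. Suppose all speeds are at most one, $H$ has maximum degree at most $\Delta$, and $\Delta\le\delta\sqrt W$, where $W=w(H)$. Then, up to relative error $\eta$, an iteration with useful edges $H$ has mean duration $\frac12\sqrt{\pi/W}$ and records each $e\in H$ with probability $w_e/W$.*

*Proof.* Let $\delta\to0$ along any sequence of instances. Fix $x>0$ and put $t=x/\sqrt W\le x\delta$. Both endpoints of $e$ finish by time $t$ with probability $(1+O(t))w_et^2$. These probabilities tend to zero uniformly, and their sum tends to $x^2$. In Janson's inequality, $Q\le W\Delta t^3\le\delta x^3$. Hence
$$\mathbb P(\sqrt W\tau>x)\to e^{-x^2}.$$

For every $S$, we have $w(H-S)\ge W-\Delta\lambda(S)$. So either $\lambda(S)\ge W/(2\Delta)$ or $w(H-S)\ge W/2$. This gives $b(H)\ge\sqrt{W/2}$ when $\delta\le1/2$. Lemma 1 now provides uniform exponential tails, and therefore
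$$\sqrt W\,\mathbb E\tau\to\frac{\sqrt\pi}2,\qquad W\,\mathbb E\tau^2\to1.$$
By Lemma 2, edge $e=uv$ is recorded with probability at most $w_e\mathbb E\tau^2=(1+o(1))w_e/W$.

For the lower bound, condition on $\max(X_u,X_v)=t$. This variable has density $(2+O(t))w_et$ at $t$. Suppose that by time $t$ no other $H$-neighbor of $u$ or $v$ has finished, and no edge of $H-\{u,v\}$ has two finished endpoints. Then $e$ is the only candidate and is recorded.

This event is independent of $X_u$ and $X_v$. Its probability is at least $\mathbb P(\tau>t)-2\Delta t$, which tends to $e^{-x^2}$. By Fatou's lemma, $e$ is recorded with probability at least
$$(1-o(1))\frac{w_e}W\int_0^\infty2xe^{-x^2}\,dx=(1-o(1))\frac{w_e}W,$$
uniformly in $e$. $\blacksquare$
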